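# Small Residuals and the Conditioning of the Natural Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

For squared error, the Fisher matrix equals the Gauss-Newton matrix and differs from the Hessian by a term linear in the residual. Natural gradient descent is therefore expected to act like Newton's method near a minimum where the fit is good. We ask whether this is so when the fit is made good by enlarging the network, and find that the opposite happens.

For one-hidden-layer ReLU networks with Gaussian inputs in dimension $d$, and any target given by a smooth positive density of neurons, the condition number of the Hessian relative to the Fisher is $\Omega(h^{-1/(d+2)})$ at every critical point with loss $h$, whatever the width. For deep ReLU networks fitting a quadratic, it is exponentially large in the depth at every near-optimal minimum. In one dimension we determine the whole spectrum, which is asymptotically the same for all smooth uniformly convex targets. We also show there that natural gradient descent can need order $w^2$ iterations at width $w$ to improve the loss by a constant factor.

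**Keywords:** natural gradient methods, Gauss-Newton matrix, neural networks, condition number, lower bounds

## 1. Introduction and Overview

Natural gradient descent (Amari, 1998) can be understood as a 2nd-order method in which the Fisher matrix $F$ stands in for the Hessian $H$. Martens (2020) develops this view and supports the substitution with a familiar argument (his Section 8): the neglected part of $H$ is weighted by the residuals, so it disappears as the predictions become accurate. His convergence bounds for the method depend on $F^{-1}H$ at the optimum. He closes by pointing out that it is unclear how to control them when the target is not realizable.

The small-residual argument suggests an answer. A network rarely represents its target exactly, but it can come arbitrarily close as it grows, and so $F^{-1}H$ should tend to the identity. In this paper we examine that suggestion. *What happens to $F^{-1}H$ at a minimum as the network grows and its error vanishes?* We have not found this question in the literature.

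In all of the settings we consider, the smallest eigenvalue of $F^{-1}H$ tends to zero, while some eigenvalue remains at least 1. **Section 2** explains why these eigenvalues are the ones that matter. **Section 3** identifies the cause, which is that a network can slide its residual across the input space at almost no cost in loss.

In **Section 4** we use this to treat shallow networks in any dimension. The result holds at every critical point and becomes stronger as the loss decreases. In **Section 5** we show that depth makes the effect exponential. In **Section 6** we solve the one-dimensional case, and obtain iteration lower bounds which do not rely on a local quadratic model. The longer proofs are in the appendices.

Throughout, we work with squared error on the full data distribution. Our results do not concern finite training sets that the network interpolates, where $H=F$ at the optimum.

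### Table of Notation

| Notation | Description |
|---|---|
| $f=f(\cdot,\theta)$, $f^*$ | network function and target function |
| $r=f-f^*$ | residual |
| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | norm and inner product of $L^2(Q_x)$, for input distribution $Q_x$ |
| $d$, $w$, $\ell$ | input dimension, width, number of hidden layers |
| $\lambda_-$, $\lambda_+$, $\kappa$ | extreme eigenvalues of $H$ relative to $F$, and their ratio |

## 2. The Relative Condition Number

Let $y$ be $f^*(x)$ plus standard Gaussian noise, and let the model predict $\mathcal N(f(x,\theta),1)$. The KL objective and the Fisher are then

$$h(\theta)=\tfrac12\|r\|^2,\qquad F=\mathrm E\left[\nabla_\theta f\,\nabla_\theta f^\top\right].$$

Thus $F$ is the Gauss-Newton matrix, and $v^\top Fv$ is the squared norm of the derivative of $f$ in the direction $v$. Define

$$\lambda_-=\sup\{a:H\succeq aF\},\qquad \lambda_+=\inf\{b:H\preceq bF\},\qquad \kappa=\lambda_+/\lambda_-,$$

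with $\kappa=\infty$ if $\lambda_-\le0$. When $F$ is invertible, $\lambda_\pm$ are the extreme eigenvalues of $F^{-1}H$. The definition disregards directions that are null for both matrices, such as rescalings of a ReLU unit. At a critical point it does not depend on the parameterization.

Because $f$ is linear in the output weights, the two quadratic forms agree on directions that change only those weights. Hence

$$\lambda_-\le1\le\lambda_+,\qquad \kappa\ge1/\lambda_-\quad\text{if }\lambda_->0. \tag{1}$$

Near a minimum where both matrices are positive definite, a natural gradient step of size $\alpha$ multiplies the error by $I-\alpha F^{-1}H$, to first order. No fixed $\alpha$ brings the spectral radius below $(\kappa-1)/(\kappa+1)$.

The same number governs the bound of Martens (2020, Sections 14.3 and 15) for the averaged stochastic method on a quadratic. At the largest allowed step-size, its starting-point dependent term is

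$$\frac{\lambda_+^2}{2(k+1)^2}\left|H^{-1/2}F(\theta_0-\theta^*)\right|^2 .$$

For $\theta_0-\theta^*$ along the lowest eigenvector of $F^{-1}H$, this equals $\kappa^2(h(\theta_0)-h(\theta^*))/(k+1)^2$.

## 3. A Family of Slow Directions

Two operations are available in any network whose first layer is a general linear map and whose output layer is linear. We can transform the input linearly, and we can add any function from the span $V$ of the output layer's features.

Let $x\mapsto e^{tA}x$ preserve $Q_x$, and write $Dg(x)=\frac{d}{dt}g(e^{tA}x)|_{t=0}$. Assume that $t\mapsto f^*\circ e^{tA}$ is twice differentiable in $L^2(Q_x)$. Given $u_1,u_2\in V$, put $\epsilon_i=D^if^*-u_i$, and consider the networks

$$f_t(x)=(f-tu_1)(e^{tA}x).$$

They form a smooth curve in parameter space, with some initial velocity $v$. The derivative of $f_t$ at $t=0$ is $Df-u_1=Dr+\epsilon_1$. By the invariance of $Q_x$, the loss along the curve is

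$$\tfrac12\left\|f-tu_1-f^*\circ e^{-tA}\right\|^2=\tfrac12\left\|r+t\epsilon_1-\tfrac{t^2}{2}D^2f^*\right\|^2+o(t^2).$$

At a critical point, the coefficient of $t^2/2$ is $v^\top Hv$. Also $r\perp V$ there, so we may replace $D^2f^*$ by $\epsilon_2$ in this coefficient. This proves the following.

**Lemma 1.** *At a critical point where $h$ is twice differentiable, the direction $v$ satisfies*

$$v^\top Hv=\|\epsilon_1\|^2-\langle r,\epsilon_2\rangle,\qquad v^\top Fv=\|Dr+\epsilon_1\|^2 .$$

Suppose the features approximate $Df^*$ and $D^2f^*$ about as well as they approximate $f^*$. Then the true curvature along $v$ is $O(\|r\|^2)$, while the Fisher reports roughly $\|Dr\|^2$. The residual of a good fit oscillates rapidly, so the second quantity is much the larger. In effect the curve displaces the residual without changing its size. The Fisher charges for the displacement, and the loss does not.

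## 4. Networks with One Hidden Layer

Let $d\ge2$ and $Q_x=\mathcal N(0,I_d)$, and let $\mathbb S$ be the unit sphere. We consider

$$f(x,\theta)=c^\top x+\sum_{j=1}^w a_j(\omega_j^\top x)_+,\qquad f^*(x)=c^{*\top}x+\int_{\mathbb S}(\omega^\top x)_+\,\mu(\omega)\,d\omega,$$

where $\mu$ is any smooth positive function. We take all $\omega_j$ to be nonzero. Then $h$ is twice continuously differentiable, as can be read off from the ReLU kernel of Cho and Saul (2009), whose singularities are cubic in the angle.

**Theorem 2.** *There is a constant $C$, depending only on $d$ and $\mu$, such that for every width $w$ and at every critical point,*

$$\lambda_-\le C\min\left\{h^{1/(d+2)},\ w^{d/(d-1)}\,h\right\}.$$

*Moreover, for every $w$ there is a local minimum with $h\le Cw^{-(d+2)/(d-1)}$. At every critical point whose loss is this small,*

$$\kappa\ge C^{-2}\,w^{2/(d-1)}.$$

The proof is in Appendix A. It rests on two observations. First, multiplying each $a_j$ by a smooth function of the direction of $\omega_j$ gives approximations of $Df^*$ and $D^2f^*$ with error $O(\|r\|)$. The supposition made after Lemma 1 is therefore always true here. Second, stationarity in the output weights forces the low-frequency part of $r$ to be of size $O(\|r\|^2)$, so that $r$ must oscillate.

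### 4.1 Some Consequences of Theorem 2

Along any sequence of minima whose loss tends to zero, $\kappa$ tends to infinity. Thus there is no way of choosing the widths or the minima so that natural gradient descent approaches Newton's method. In particular, the bound of Martens recalled in Section 2 cannot be controlled by the size of the residual.

Damping is designed for directions in which the curvature matrix is too small, and in these directions it is too large. At a given step-size, replacing $F$ with $F+\lambda I$ can only slow the slowest mode further.

The exponents weaken as $d$ grows. The theorem thus says the most about problems with few inputs and high accuracy, a regime in which natural gradient methods are widely used (e.g. Müller and Zeinhofer, 2023).

### 4.2 Related Results

Classical theory bounds the local rate of the Gauss-Newton method by the residual times the curvature of the model (Ramsin and Wedin, 1977; Dennis and Schnabel, 1996). This tends to zero with the residual when the model is fixed. Theorem 2 shows that for a growing network, the curvature always makes up for the shrinking residual.

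The closest precedent we know is low-rank matrix approximation. There the non-unit eigenvalues of $F^{-1}H$ are $1\pm\sigma_j/\sigma_i$, for a discarded singular value $\sigma_j$ and a retained one $\sigma_i$ (see Feppon and Lermusiaux, 2018). Poor conditioning in that problem requires a small spectral gap, whereas Theorem 2 holds for every smooth positive $\mu$.

Fast convergence of Gauss-Newton methods for networks has been proved in the overparameterized regime (Zhang et al., 2019; Arbel et al., 2023), and near initialization in the underparameterized regime (Cayci, 2024). Zhao et al. (2024) study the conditioning of $F$ itself. Kühn and Rosenow (2026) trace small eigenvalues of $H$ itself to approximate symmetries. These works do not treat $F^{-1}H$ in the limit considered here.

Our proof uses the harmonic analysis of ReLU networks (Bourgain et al., 1989; Bach, 2017). Transporting the neurons so that the loss changes only in proportion to itself is similar in spirit to the commutator estimates of Serfaty (2020).

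## 5. Deep Networks

For a quadratic target, a skip connection supplies the derivatives of $f^*$ exactly, and the argument works at any depth. We now use translations in place of rotations.

Let the coordinates of $x$ be independent standard logistic variables, and let $f^*(x)=\frac12|x|^2$. Let $f$ be $c_0+c^\top x$ plus a feed-forward network with $\ell$ hidden layers of width $w$, biases, a Lipschitz activation function, and a linear output layer.

Since $h$ need not be smooth, in this section $v^\top Hv$ and $v^\top Fv$ are defined by differentiating along the line $\theta+tv$. They have their usual values wherever $H$ and $F$ exist.

**Theorem 3.** *Suppose that $\mathrm E[r]=0$, as is true at every local minimum. Then there are directions $v_1,\dots,v_d$ with*

$$v_i^\top Hv_i\le h,\qquad v_i^\top Fv_i=\|\partial r/\partial x_i\|^2.$$

*For ReLU activations this gives $\lambda_-\le(w+1)^{2\ell}h$. If in addition $w\ge4d$ and $h\le K\inf_{\theta'} h(\theta')$, then for an absolute constant $C$,*

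$$\lambda_-\le CKd\,(\ell\log w)^4\left(\frac{8d^2}{w}\right)^{2\ell}.$$

The proof is in Appendix B. Once $w\ge16d^2$, the condition number is exponential in the depth, although the number of parameters is only linear in it. The theorem applies to every near-optimal network with a fitted output bias. We do not prove that the infimum of $h$ is attained.

## 6. An Exact Analysis in One Dimension

The preceding results exhibit a few slow directions. They leave open whether the rest of the spectrum is benign, and whether the slow directions have any real effect on the loss. In one dimension we can settle both points.

Let $Q_x$ be uniform on $[0,1]$, and let

$$f(x,\theta)=c_0+c_1x+\sum_{j=1}^w a_j(x-t_j)_+ .$$

We call $\theta$ *regular* if $0<t_1<\dots<t_w<1$ and all $a_j\ne0$. Put $N=w+1$, so that there are $n=2N$ parameters. The next two theorems are proved in Appendix C.

**Theorem 4.** *Suppose that $f^*\in C^4[0,1]$ has a positive second derivative. Then $h$ has a regular global minimizer. At every regular critical point, $F^{-1}H$ has the eigenvalue $1$ with multiplicity $w+2$, and its other eigenvalues are*

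$$\frac23\sin^2\frac{\pi i}{2N}+O(N^{-2}),\qquad i=1,\dots,w.$$

*The implied constant depends only on $f^*$, and the error term is zero if $f^*$ is quadratic.*

Now take $f^*(x)=x^2/2$, whose optimal loss is $h^*=1/(1440N^4)$, and let $N$ be even. Let $\theta_0$ be the piecewise linear interpolant of $f^*$ on the partition whose first $N/2$ intervals have length $2/(3N)$ and whose last $N/2$ have length $4/(3N)$.

**Theorem 5.** *We have $h(\theta_0)<14h^*$. Nevertheless:*

*(a) If $\theta_{k+1}=\theta_k-\alpha_kF^{-1}\nabla h(\theta_k)$ with arbitrary $\alpha_k\in[0,1]$, then all iterates are regular, and $h(\theta_k)\ge\frac54h^*$ for all $k\le N^2/15$.*

*(b) If the iterates are regular and each $\theta_k-\theta_0$ lies in the span of the natural gradients at $\theta_0,\dots,\theta_{k-1}$, then $h(\theta_k)\ge\frac32h^*$ for all $k\le N/4$.*

Part (b) covers arbitrary step-sizes, line searches and momentum.

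### 6.1 Some Consequences of Theorems 4 and 5

Asymptotically, half of the eigenvalues follow the arcsine law on $[0,2/3]$, regardless of the target. So the discrepancy between $F$ and $H$ is not confined to a few outliers.

It would nonetheless be invisible in a direct comparison of the two matrices. For $f^*=x^2/2$ the spectral norm of $H-F$ is $1/(12N^3)$ and that of $F$ is at least 1. Yet $\kappa\sim6N^2/\pi^2$.

The stochastic setting is affected too. The asymptotically dominant term of the excess loss under averaging is $\operatorname{tr}(H^{-1}\Sigma_g)/(2k)$, where $\Sigma_g$ is the gradient covariance (Martens, 2020, Section 14.3). In the realizable case this is Amari's $n/(2k)$. Here $\Sigma_g=\mathrm E[(1+r^2)\nabla_\theta f\nabla_\theta f^\top]\succeq F$. For quadratic targets, the identity $\sum_{i=1}^{N-1}\sin^{-2}(\pi i/2N)=\frac23(N^2-1)$ then gives

$$\operatorname{tr}(H^{-1}\Sigma_g)\ \ge\ \operatorname{tr}(H^{-1}F)=(w+1)(w+2)=n\cdot\frac{w+2}{2}.$$

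A misspecification of order $w^{-4}$ thus inflates the realizable constant by a factor of order $w$.

### 6.2 Related Results

The link between optimal free-knot splines and discontinuous piecewise linear fits is classical, as are the tridiagonal systems it produces (Barrow et al., 1978; Baines, 1994). Cai et al. (2024) derive the Hessian and the Gauss-Newton matrix for shallow ReLU networks.

The proof of Theorem 5(a) shows that the knots follow a discrete heat equation. A similar slowdown is known for Lloyd's quantization algorithm (Du et al., 1999). Part (b) adapts the propagation argument used in lower bounds for 1st-order methods (Nesterov, 2004).

## 7. Conclusions and Open Questions

We have shown that, for several natural families of networks and targets, reducing the residual by growing the network makes the Fisher an arbitrarily poor preconditioner for the Hessian. This concerns the late stage of optimization, in which the hidden units are redistributed to gain a constant factor in the loss. It is compatible with the advantages of the Fisher far from a minimum.

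Several questions remain.

- Is the exponent $2/(d-1)$ in Theorem 2 sharp for generic targets? Does a constant fraction of the spectrum stay away from 1 in every dimension?
- Does Theorem 3 extend to general smooth targets? By Lemma 1, the main issue is whether deep features also approximate the target's derivatives.
- Is there a positive semi-definite curvature matrix, as cheap as the Fisher, whose relative condition number stays bounded as the network grows?

## Appendix A. Proof of Theorem 2

Put $s=(d+2)/2$. Constants $c,C>0$ depend only on $d$ and $\mu$, and may change from line to line.

For a distribution $\xi$ on $\mathbb S$ with spherical harmonic components $\xi_k$, define the Sobolev norms

$$|\xi|_t^2=\sum_k(1+k)^{2t}\|\xi_k\|_{L^2(\mathbb S)}^2 .$$

Finite measures have $|\xi|_{1-s}<\infty$, because $s-1>(d-1)/2$. For even $\xi$, let $T\xi(x)=\frac12\int|\omega^\top x|\,\xi(d\omega)$. We use three standard facts.

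**(F1)** On harmonics of even degree $k$, the map $T$ acts as multiplication by

$$\tau_k=\tfrac12(-1)^{k/2-1}\pi^{d/2-1}\,\frac{\Gamma(\frac{k-1}2)}{\Gamma(\frac{k+d+1}2)}$$

(see Groemer, 1996). Thus $|\tau_k|\asymp(1+k)^{-s}$. By homogeneity, $\langle T\xi,Tg\rangle=c_d\sum_k\tau_k^2\langle\xi_k,g_k\rangle_{L^2(\mathbb S)}$ for a constant $c_d>0$. In particular $\|T\xi\|\asymp|\xi|_{-s}$.

**(F2)** Since $s>(d-1)/2$, the Sobolev space of order $s$ is an algebra. By duality, $|\psi\xi|_{-s}\le C|\psi|_s|\xi|_{-s}$.

**(F3)** For each $L\geq1$ there is a positive measure $\nu_0$ with at most $CL^{d-1}$ atoms that integrates polynomials of degree at most $L$ exactly (Tchakaloff, 1957). Such measures satisfy $|\nu_0-1|_{-s}\le CL^{-s}$ (Brauchart and Hesse, 2007). For $d=2$, equally spaced points have these properties.

### A.1 Reduction to the Sphere

Since $z_+=(|z|+z)/2$, we may take $\mu$ to be even and write $f^*=T\mu+l$ with $l$ linear. Likewise $f$ is $T\nu$ plus a linear function, where

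$$\nu=\tfrac12\sum_ja_j|\omega_j|\left(\delta_{\omega_j/|\omega_j|}+\delta_{-\omega_j/|\omega_j|}\right).$$

At a critical point $r$ is orthogonal to linear functions, so its odd part vanishes. Therefore

$$r=T\xi,\qquad \xi=\nu-\mu\ne0,\qquad h\asymp|\xi|_{-s}^2 .$$

The feature space $V$ contains all linear functions. It also contains $T(\psi\nu)$ for every even continuous $\psi$.

### A.2 Applying Lemma 1

Let $D$ be one of the rotation generators $x_i\partial_j-x_j\partial_i$. It commutes with $T$. For $m=1,2$, the function $\psi_m=D^m\mu/\mu$ is smooth and even. Take $u_m=T(\psi_m\nu)+D^ml\in V$. Then

$$\epsilon_m=D^mf^*-u_m=-T(\psi_m\xi),$$

so $\|\epsilon_m\|\le C|\xi|_{-s}$ by (F1) and (F2). Lemma 1 gives a direction $v_D$ with

$$v_D^\top Hv_D\le C|\xi|_{-s}^2,\qquad v_D^\top Fv_D\ge\tfrac12\|Dr\|^2-C|\xi|_{-s}^2 .$$

The squares of the generators sum to the spherical Laplacian, whose eigenvalues are $-k(k+d-2)$. Summing over $D$, we get

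$$\sum_Dv_D^\top Fv_D\ge c|\xi|_{1-s}^2-C|\xi|_{-s}^2 .$$

Suppose that $H\succeq aF$ with $a>0$. Then $a\le1$ by eqn. 1, and so $ac|\xi|_{1-s}^2\le C|\xi|_{-s}^2$. Hence

$$\lambda_-\le C\,|\xi|_{-s}^2\big/|\xi|_{1-s}^2. \tag{2}$$

### A.3 The Bound in Terms of the Loss

Let $g$ be smooth and even, and put $\psi=g/\mu$. Since $r\perp T(\psi\nu)$ and $g=\psi\nu-\psi\xi$,

$$|\langle T\xi,Tg\rangle|=|\langle T\xi,T(\psi\xi)\rangle|\le C|g|_s\,|\xi|_{-s}^2 .$$

By (F1), the supremum of the left side over $|g|_s\le1$ is comparable to $|\xi|_{-3s}$. Thus $|\xi|_{-3s}\le C|\xi|_{-s}^2$. Hölder's inequality now gives

$$|\xi|_{-s}^{2s+1}\le|\xi|_{1-s}^{2s}\,|\xi|_{-3s}\le C|\xi|_{1-s}^{2s}\,|\xi|_{-s}^2 .$$

It follows that $(|\xi|_{-s}/|\xi|_{1-s})^{2s}\le C|\xi|_{-s}$. By eqn. 2, $\lambda_-\le Ch^{1/(2s)}=Ch^{1/(d+2)}$.

### A.4 The Bound in Terms of the Width

Choose $4w$ disjoint open caps of radius $\delta\asymp w^{-1/(d-1)}$. At least $2w$ of them contain no atom of $\nu$. Let $g$ be the sum of standard bump functions of height 1 on these caps. Then

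$$\left|\int g\,d\xi\right|=\int g\mu\ge c .$$

Also $|g|_t\le C_t\delta^{-t}$. For even integers $t$ this follows by differentiation, and for other $t\ge0$ by Hölder's inequality. By duality, $|\xi|_{1-s}\ge c\delta^{s-1}$, so that $|\xi|_{1-s}^2\ge cw^{-d/(d-1)}$. Eqn. 2 gives $\lambda_-\le Cw^{d/(d-1)}h$.

### A.5 Existence of Good Local Minima

Minimize $h$ subject to $a_j\ge0$ and $|\omega_j|=1$, with the linear term chosen to cancel the odd part of $r$. A minimizer exists because $\|T\nu\|\ge c\sum_ja_j$. Rescaling $\nu$ shows that it satisfies $\langle r,T\nu\rangle=0$.

Suppose that some $a_j=0$. That neuron can be moved anywhere and given a small positive weight, so $\langle r,|\omega^\top x|\rangle\ge0$ for every $\omega$. Integrating against $\mu$ gives $\langle r,T\mu\rangle\ge0$. Then $\|r\|^2=\langle r,T\nu-T\mu\rangle\le0$, which contradicts $\xi\ne0$. So all $a_j>0$, and by homogeneity the minimizer is an unconstrained local minimum.

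Finally, take $\nu_0$ from (F3) with $L\asymp w^{1/(d-1)}$ and at most $w$ atoms. The even part of $\mu\nu_0$ is an admissible choice of $\nu$. By (F2), its loss is at most $CL^{-2s}\le Cw^{-(d+2)/(d-1)}$. Small values of $w$ are covered by enlarging $C$. The bound on $\kappa$ follows from A.4 and eqn. 1. ∎

## Appendix B. Proof of Theorem 3

### B.1 The Directions

Let $e_i$ be a coordinate vector. The functions $f_t(x)=f(x+te_i)-tx_i$ correspond to a straight line $\theta+tv_i$, along which only $c_0$, $c$ and the first-layer biases change. We have

$$f_t(x)-f^*(x)=r(x+te_i)+t^2/2 .$$

This gives $v_i^\top Fv_i=\|\partial r/\partial x_i\|^2$.

Let $p$ be the logistic density. It satisfies $p\le\frac14$ and $|p''|\le p$. Changing variables to move the shift onto the density, and differentiating twice, we obtain

$$v_i^\top Hv_i=\tfrac12\mathrm E\left[r^2\,\frac{p''(x_i)}{p(x_i)}\right]+\mathrm E[r]\le h .$$

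For ReLU activations, $f$ has at most $M=(w+1)^\ell$ linear pieces on any line. So, given the other coordinates, $\partial f/\partial x_i$ takes at most $M$ values. Since $p\le\frac14$, the probability that $x_i$ is within $\varepsilon$ of one of them is at most $\varepsilon M/2$. As $\partial r/\partial x_i=\partial f/\partial x_i-x_i$, it follows that

$$v_i^\top Fv_i\ge\int_0^{2/M}2\varepsilon\left(1-\frac{\varepsilon M}2\right)d\varepsilon=\frac4{3M^2}.$$

Hence $\lambda_-\le(w+1)^{2\ell}h$.

### B.2 The Attainable Loss

We use the sawtooth construction of Telgarsky (2016) and Yarotsky (2017). Let $m=\lfloor(w-1)/d\rfloor-1$, so that $m\ge w/(2d)\ge2$.

Let $\phi$ and $\iota$ be the piecewise linear functions with knots $j/m$, for $j=0,\dots,m$, that are constant outside $[0,1]$ and satisfy

$$\phi(j/m)=j\bmod2,\qquad \iota(j/m)=(j/m)(1-j/m).$$

On $[0,1]$ we have $z(1-z)=\iota(z)+m^{-2}\phi(z)(1-\phi(z))$. Iterating this identity shows that

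$$q(z)=\sum_{i=0}^{\ell-1}m^{-2i}\,\iota(\phi^{\circ i}(z))$$

is within $m^{-2\ell}/4$ of $z(1-z)$ on $[0,1]$. Outside this interval $q$ vanishes.

Both $\phi$ and $\iota$ are linear combinations of the same $m+1$ ReLU units. One more unit per layer can carry the nonnegative running sum. So a network of width $d(m+1)+1\le w$ computes $\sum_i\tilde q(x_i)$, where

$$\tilde q(x)=\frac{R^2}2-2R^2\,q\!\left(\frac{x+R}{2R}\right),\qquad R=4\ell\log m .$$

The error $|\tilde q(x)-x^2/2|$ is at most $R^2m^{-2\ell}/2$ for $|x|\le R$, and at most $x^2/2$ otherwise. Since $p(x)\le e^{-|x|}$, its mean square is at most $CR^4m^{-4\ell}$. The errors in different coordinates are independent, so after fitting $c_0$ we get

$$\inf h\le Cd\,(\ell\log w)^4(2d/w)^{4\ell}.$$

Multiplying by $K(w+1)^{2\ell}\le K(2w)^{2\ell}$ completes the proof. ∎

## Appendix C. Proofs of Theorems 4 and 5

Put $t_0=0$, $t_N=1$ and $\Delta_j=t_j-t_{j-1}$. Let $\mathcal P$ be the space of functions that are affine between consecutive knots, with jumps allowed, and let $\Pi$ be the orthogonal projection onto it.

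At a regular $\theta$, a direction $v=(\delta c,\delta a,\delta t)$ changes $f$ at first order by some $g\in\mathcal P$. At $t_j$, the slope of $g$ jumps by $\delta a_j$, and its value jumps by

$$[g]_j=-a_j\,\delta t_j .$$

The map $v\mapsto g$ is a bijection onto $\mathcal P$, and $v^\top Fv=\|g\|^2$. So the negative natural gradient corresponds to $g=\Pi f^*-f$, and $\theta$ is critical exactly when $f=\Pi f^*$.

Write $b$ for the second derivative of $f^*$. Let $e_j^+$ and $e_j^-$ be the values of $f^*-\Pi f^*$ at the right and left ends of the $j$-th interval, and let $s_j$ be the slope of $\Pi f^*$ on it. Integration by parts gives

$$e_j^+=\Delta_j^2\int_0^1z^2(1-z)\,b(t_{j-1}+\Delta_jz)\,dz,\qquad e_j^-=\Delta_j^2\int_0^1z(1-z)^2\,b(t_{j-1}+\Delta_jz)\,dz, \tag{3}$$

$$s_j=\int_0^16z(1-z)\,(f^*)'(t_{j-1}+\Delta_jz)\,dz. \tag{4}$$

In particular $e_j^\pm>0$ and $s_{j+1}>s_j$.

### C.1 Proof of Theorem 4

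**Existence.** Minimize $\|f^*-\Pi f^*\|^2$ over ordered knots, allowing them to coincide. Splitting an interval strictly reduces this quantity, so the optimal knots are distinct and interior. Its derivative in $t_j$ is $(e_j^+)^2-(e_{j+1}^-)^2$, so $e_j^+=e_{j+1}^-$ at the optimum. Thus $\Pi f^*$ is continuous, and is a regular global minimizer of $h$.

**Reduction to a tridiagonal matrix.** At a regular critical point,

$$v^\top Hv=\|g\|^2+\sum_j\left(a_jr(t_j)\,\delta t_j^2-2\,\delta a_j\,\delta t_j\int_{t_j}^1r\right).$$

The integrals vanish because $r\perp\mathcal P$. Therefore

$$v^\top Hv=\|g\|^2-\sum_j\rho_j[g]_j^2,\qquad \rho_j=-r(t_j)/a_j>0 .$$

On an interval of length $\Delta$, the two endpoint evaluations of affine functions have Gram matrix $\Delta^{-1}\begin{pmatrix}4&-2\\-2&4\end{pmatrix}$ with respect to the $L^2$ inner product. The $w$ jump functionals thus have the positive definite tridiagonal Gram matrix

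$$M_{jj}=\frac4{\Delta_j}+\frac4{\Delta_{j+1}},\qquad M_{j,j+1}=\frac2{\Delta_{j+1}} .$$

So $F^{-1}H$ has $w+2$ unit eigenvalues. The others are the eigenvalues of $I-\tilde M$, where $\tilde M_{ij}=\sqrt{\rho_i\rho_j}\,M_{ij}$.

**Regularity of the knots.** Let $\beta=b'/b$, which is Lipschitz. Continuity of $f$ means that $-r(t_j)=e_j^+=e_{j+1}^-$. By eqn. 3 and the mean value theorem,

$$\left|\log(\Delta_{j+1}/\Delta_j)\right|\le\tfrac12\max|\beta|\,(\Delta_j+\Delta_{j+1}).$$

Summing over $j$ shows that all $\Delta_j\asymp1/N$. Expanding eqn. 3 around $t_j$ gives

$$\log e_j^+=\log\frac{\Delta_j^2\,b(t_j)}{12}-\tfrac25\beta(t_j)\Delta_j+O(N^{-2}),$$

$$\log e_{j+1}^-=\log\frac{\Delta_{j+1}^2\,b(t_j)}{12}+\tfrac25\beta(t_j)\Delta_{j+1}+O(N^{-2}).$$

Equating these, we get $\log(\Delta_{j+1}/\Delta_j)=-\frac15\beta(t_j)(\Delta_j+\Delta_{j+1})+O(N^{-2})$. Hence

$$\Delta_{j+1}-\Delta_j=O(N^{-2}),\qquad \frac{\Delta_j\Delta_{j+2}}{\Delta_{j+1}^2}=1+O(N^{-2}). \tag{5}$$

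**The entries of $\tilde M$.** Write $\approx$ for equality up to a factor $1+O(N^{-2})$. Averaging the two expansions gives $-r(t_j)\approx b(t_j)\Delta_j\Delta_{j+1}/12$. Eqns. 4 and 5 give

$$a_j=s_{j+1}-s_j\approx b(t_j)(\Delta_j+\Delta_{j+1})/2 .$$

Thus

$$\rho_j\approx\frac{\Delta_j\Delta_{j+1}}{6(\Delta_j+\Delta_{j+1})}\approx\frac{\sqrt{\Delta_j\Delta_{j+1}}}{12},$$

and therefore

$$\tilde M_{jj}\approx\frac23,\qquad \tilde M_{j,j+1}\approx\frac16\left(\frac{\Delta_j\Delta_{j+2}}{\Delta_{j+1}^2}\right)^{1/4}\approx\frac16 .$$

So $I-\tilde M$ is within $O(N^{-2})$ in spectral norm of $\frac16\operatorname{tridiag}(-1,2,-1)$. This matrix has eigenvalues $\frac23\sin^2(\pi i/2N)$, and Weyl's inequality gives the claim. If $b$ is constant then all $\Delta_j=1/N$, and every $\approx$ is an equality. ∎

### C.2 Proof of Theorem 5

For $f^*=x^2/2$ we have $e_j^\pm=\Delta_j^2/12$, and $s_j$ is the midpoint of the $j$-th interval. The squared error of $\Pi f^*$ on that interval is $\Delta_j^5/720$. This gives the stated value of $h^*$, together with

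$$\frac{h(\theta)}{h^*}\ge\frac1N\sum_{j=1}^N(N\Delta_j)^5 . \tag{6}$$

The interpolant has squared error $\Delta_j^5/120$ on the $j$-th interval. So $h(\theta_0)/h^*=3\left((2/3)^5+(4/3)^5\right)<14$.

Reading off the jumps of $\Pi f^*-f$, the negative natural gradient has components

$$\delta a_j=\frac{\Delta_j+\Delta_{j+1}}2-a_j,\qquad \delta t_j=\gamma_j(\Delta_{j+1}-\Delta_j),\qquad \gamma_j=\frac{\Delta_j+\Delta_{j+1}}{12a_j}. \tag{7}$$

At $\theta_0$ we have $a_j=(\Delta_j+\Delta_{j+1})/2$.

**Part (a).** Initially all $\Delta_j$ and $a_j$ lie in $[2/(3N),4/(3N)]$. While this holds, $0<\gamma_j\le\frac13$. By eqn. 7, each new $\Delta_j$ is then a convex combination of old interval lengths. Each new $a_j$ is a convex combination of $a_j$, $\Delta_j$ and $\Delta_{j+1}$. So the bounds hold at every iteration, and the iterates are regular.

The displacements $y_j=j/N-t_j$ satisfy $y_0=y_N=0$ and are updated according to

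$$y_j\leftarrow(1-2\alpha_k\gamma_j)\,y_j+\alpha_k\gamma_j\,(y_{j-1}+y_{j+1}),$$

where all the coefficients are nonnegative. Let $\varphi_j=\sin(\pi j/N)$, so that $\varphi_{j-1}+\varphi_{j+1}\ge(2-\pi^2/N^2)\varphi_j$. Initially $y_j=\min(j,N-j)/(3N)\ge\varphi_j/(3\pi)$. By induction, after $k$ steps,

$$y_j\ge\frac1{3\pi}\left(1-\frac{\pi^2}{3N^2}\right)^k\varphi_j .$$

Put $y=y_{N/2}$. The average of $N\Delta_j$ is $1-2y$ over the first $N/2$ intervals and $1+2y$ over the rest. By eqn. 6 and Jensen's inequality,

$$\frac{h(\theta_k)}{h^*}\ge\frac{(1-2y)^5+(1+2y)^5}2\ge1+40y^2\ge1+\frac{40}{9\pi^2}\left(1-\frac{2\pi^2k}{3N^2}\right).$$

The right side exceeds $5/4$ when $k\le N^2/15$.

**Part (b).** By eqn. 7, the pair $(\delta a_j,\delta t_j)$ depends only on $a_j$, $t_{j-1}$, $t_j$ and $t_{j+1}$. For $j\ne N/2$ it vanishes whenever these have their initial values. By induction, after $k$ steps only the units with $|j-N/2|<k$ can have changed.

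So $N/2-k$ intervals at each end keep their initial lengths, and the remaining $2k$ have average length $1/N$. By eqn. 6 and Jensen's inequality,

$$\frac{h(\theta_k)}{h^*}\ge\left(1-\frac{2k}N\right)\frac{(2/3)^5+(4/3)^5}2+\frac{2k}N .$$

The right side exceeds $3/2$ when $k\le N/4$. ∎
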